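# How far the weights of a W-mapping can change the convergence order of the hybrid iterative method

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceng, Guu and Yao (Fixed Point Theory Appl 2012:92, 2012) proved the strong convergence of a hybrid iterative method for a generalized mixed equilibrium problem and finitely many nonexpansive mappings with a common solution in a real Hilbert space. The limit does not depend on the weights of the $W$-mapping in the method. In this paper we ask whether the speed does. We keep the weights bounded away from $0$ and $1$ and use regular step sizes $\alpha_n$, such as $n^{-s}$ with $0<s<1$. We prove that if the error is $O(\alpha_n^p)$, $0<p\le 1$, for one admissible choice of the parameters, then it is $O(\alpha_n^{p/(4-2p)})$ for every admissible choice. The exponent improves to $p/2$ for potential data and for affine data. For data of both kinds and $p<1/2$, nothing is lost. In infinite dimensions, the exponents $p/(4-2p)$ and $p/2$ and the threshold $1/2$ are best possible, even when a single weight is changed by an arbitrarily small amount. No error bound is assumed. We also give a necessary and sufficient condition for convergence at a polynomial rate in $\alpha_n$.

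**AMS subject classifications:** 47H09; 47J25; 49J40; 65J15.

**Keywords:** Generalized mixed equilibrium problem, $W$-mapping, hybrid iterative method, order of convergence, converse theorem.

## 1 Introduction

Iterative methods for equilibrium and fixed point problems usually combine several mappings by means of weights chosen by the user. Convergence theorems allow a wide range of weights, and all of them lead to the same limit. It is natural to want to know how much can be gained or lost by this choice.

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. The generalized mixed equilibrium problem of Peng and Yao [2] asks for $\bar x\in C$ such that
$$\Theta(\bar x,y)+\varphi(y)-\varphi(\bar x)+\langle A\bar x,y-\bar x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is denoted by $GMEP$. As in [1], the mapping $A:H\to H$ is $\delta$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2$ with $\delta>0$. The function $\varphi:C\to\mathbf R$ is convex and lower semicontinuous, and $\Theta:C\times C\to\mathbf R$ satisfies:

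(H1) $\Theta(x,x)=0$;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$;

(H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous;

(H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

We also suppose that either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y_x\in C$ such that $\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+\frac1r\langle y_x-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.

Let $S_1,\dots,S_N:H\to H$ be nonexpansive, with
$$\Omega:=\bigcap_{i=1}^N\mathrm{Fix}(S_i)\cap GMEP\ne\emptyset .$$
Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $f:H\to H$ be $\rho$-Lipschitzian. Fix $\mu>0$ and $\gamma\ge0$ with $\sigma:=\mu\eta-\gamma\rho>0$. Then $G:=\mu F-\gamma f$ is Lipschitzian and $\sigma$-strongly monotone. Since $\Omega$ is closed and convex, there is a unique $x^*\in\Omega$ with
$$\langle Gx^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{1.2}$$
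We call these objects the *data*. The assumptions above remain in force throughout.

### 1.1 The W-mappings

Given weights $\lambda_1,\dots,\lambda_N\in(0,1)$, the $W$-mapping of Atsushiba and Takahashi [3] is defined by
$$U_0=I,\qquad U_i=\lambda_iS_iU_{i-1}+(1-\lambda_i)I\quad(1\le i\le N),\qquad W=U_N.\tag{1.3}$$
We write $W_n$ when the weights are $\lambda_{n,1},\dots,\lambda_{n,N}$.

### 1.2 Theorem CGY

Building on Yamada [4] and on Colao, Marino and Xu [5], Ceng, Guu and Yao [1] introduced the scheme
$$\begin{cases}u_n\in C,\quad\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Ax_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\[2pt] x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)W_nu_n.\end{cases}\tag{1.4}$$

(See [1, Theorem 3.1].) Suppose that $\mu<2\eta/\kappa^2$ and $\gamma\rho<1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $\beta_n$, $\lambda_{n,i}$ and $r_n/(2\delta)$ stay in a compact subinterval of $(0,1)$, with $r_{n+1}-r_n\to0$ and $\lambda_{n+1,i}-\lambda_{n,i}\to0$. Then $x_n$ and $u_n$ converge strongly to $x^*$.

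In [1, Remark 3.1(ii)], the authors question a step of an earlier proof in which approximate fixed points for one choice of weights are treated as approximate fixed points for another. For bounded sequences, and in the presence of a common fixed point, this step can be justified (see, for instance, [6, Theorem 3.1]). The justification, however, replaces the residual by its square root. This leads to our question:

*Can a change of weights within a fixed interval $[a,b]\subset(0,1)$ alter the order of convergence of (1.4), and if so, by how much?*

### 1.3 Known rates of convergence

Polynomial rates for Halpern and viscosity methods have been derived from Hölder error bounds by Barros et al. [7] and, for $W$-mappings, by Sulaver [6]. The latter paper also finds weight-dependent rates. They arise from infinitely many mappings whose effective weights tend to zero. Reich and Zalas [8] compare the linear rates of alternating and simultaneous projections for two subspaces of $\mathbf R^d$.

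In regularization theory, converse theorems recover a source condition from a rate [9, 10], and variational source conditions give rates for monotone equations [11]. We borrow from this theory the idea of passing through a source condition. Those results concern one fixed operator. Here a condition common to all the operators $W$ has to be extracted from a single trajectory, along which the operator may change at every step.

### 1.4 Our comparison problem

A *run* is a sequence generated by (1.4) from any $x_1\in H$, with parameters satisfying:

(C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\limsup_n|1/\alpha_{n+1}-1/\alpha_n|\le\sigma$;

(C2) $0\le\beta_n\le b$, $a\le\lambda_{n,i}\le b$ and $a\le r_n/(2\delta)\le b$, for some $0<a\le b<1$.

Condition (C1) admits $\alpha_n=(n+1)^{-s}$ for $0<s<1$, and also $\alpha_n=1/(\sigma n+1)$. No slow variation of $\beta_n$, $r_n$ or $\lambda_{n,i}$ is required, and the mappings $S_i$ may be reordered at every step. A run *has order* $p$ if $\|x_n-x^*\|=O(\alpha_n^p)$.

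For $u\in C$ put
$$Bu=\{v\in H:\Theta(u,y)+\varphi(y)-\varphi(u)\ge\langle v,y-u\rangle,\ \forall y\in C\},$$
and put $Bu=\emptyset$ for $u\notin C$. We distinguish two classes of data.

- The data are *potential* if $\Theta=0$ and $A,I-S_1,\dots,I-S_N$ are gradients of convex functions. For example, the $S_i$ may be metric projections or proximal mappings.
- The data are *affine* if $A,S_1,\dots,S_N$ are affine and the graph of $B$ is an affine subspace of $H\times H$.

Neither definition restricts $F$ or $f$. Suppose that one run has order $p\in(0,1]$. We shall prove that every run for the same data has the following order.

| Data | Order of every run |
|---|---|
| arbitrary | $p/(4-2p)$ |
| potential | $p/2$ |
| affine | $p/2$ |
| potential and affine, with $p<1/2$ | $p$ |

Compared with [1, 6, 7], our results add the following.

(i) The rate of one run determines a rate for all runs, with no regularity assumption on $\Omega$ (Theorem 3.1).

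(ii) For runs satisfying (C1) and (C2), the sufficient condition of a Hölder error bound is replaced by a weaker condition that is necessary and sufficient for a positive order (Theorem 3.2).

(iii) In $\ell^2$, the first three entries of the table and the threshold $1/2$ in the last are best possible (Theorem 3.3). For example, with two mappings, an arbitrarily small change of one weight can turn order $1/2$ into order $1/6$.

## 2 Preliminaries

The letters $M$ and $c$ denote positive constants that may change from line to line. They may depend on the data and on the run.

**Lemma 2.1** (See [12] and [1, Lemma 2.2]). For every $x\in H$ and $r>0$ there is a unique $u=T_rx\in C$ such that $\Theta(u,y)+\varphi(y)-\varphi(u)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.

By (H2), $B$ is monotone, and Lemma 2.1 says that $T_r=(I+rB)^{-1}$. Put $J_r=T_r(I-rA)$. For $0<r\le2\delta$ this mapping is nonexpansive and has fixed point set $GMEP$. In (1.4) we have $u_n=J_{r_n}x_n$.

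After a translation we may, and shall, assume that $x^*=0$. Put $g=-Gx^*$ and
$$B_{-1}=A-Ax^*,\qquad B_0=B+Ax^*,\qquad B_i=I-S_i\quad(1\le i\le N).$$
Each $B_j$ is monotone and $0\in B_j0$. Hence $\langle v,w\rangle\ge0$ whenever $v\in B_jw$. Define
$$E_j(y)=\inf\{\langle v,w\rangle+\|v\|^2+\|y-w\|^2:\ v\in B_jw\},\qquad E=\sum_{j=-1}^NE_j,\tag{2.1}$$
$$\Psi(t)=\sup_{y\in H}\Big\{\langle g,y\rangle-\frac{E(y)}t-\frac\sigma8\|y\|^2\Big\},\qquad t>0.\tag{2.2}$$
The function $\Psi$ is nonnegative, bounded and nondecreasing. Neither $E$ nor $\Psi$ involves the parameters of a run or the order of the $S_i$.

Let $T=WJ_r$, with weights and $r$ as in (C2). For $x\in H$ put $u=J_rx$ and
$$w_{-1}=x,\quad v_{-1}=B_{-1}x;\qquad w_0=u,\quad v_0=\frac{x-u}r-v_{-1};\qquad w_i=U_{i-1}u,\quad v_i=B_iw_i\quad(1\le i\le N).$$
Then $v_j\in B_jw_j$ and $\|w_j\|\le\|x\|$ for all $j$. Set
$$q_j=\langle v_j,w_j\rangle+\|v_j\|^2,\qquad q=\sum_{j=-1}^Nq_j.$$

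The next lemma adapts a standard descent computation for $W$-mappings (compare [6, Theorem 3.1]).

**Lemma 2.2.** Put $c_{-1}=c_0=r$ and $c_i=\lambda_i\cdots\lambda_N$ for $i\ge1$. Then $x-Tx=\sum_jc_jv_j$. Moreover, with $M$ depending only on $a,b,\delta,N$,
$$\|x-Tx\|^2+E(x)\le Mq,\qquad q\le M(\|x\|^2-\|Tx\|^2).\tag{2.3}$$

*Proof.* We have $x-u=r(v_{-1}+v_0)$ and $u-U_iu=\lambda_i(u-U_{i-1}u+v_i)$. This gives the formula for $x-Tx$. It also shows that each $x-w_j$ is a linear combination of $v_{-1},\dots,v_N$ with bounded coefficients. Since $E(x)\le q+\sum_j\|x-w_j\|^2$, the first inequality follows.

Put $\tilde x=x-rv_{-1}=u+rv_0$. As $\delta\|v_{-1}\|^2\le\langle v_{-1},x\rangle$, we have
$$\|x\|^2-\|\tilde x\|^2\ge r(2-r/\delta)\langle v_{-1},x\rangle,\qquad\|\tilde x\|^2-\|u\|^2=2r\langle v_0,u\rangle+r^2\|v_0\|^2.$$
Hence $q_{-1}+q_0\le M(\|x\|^2-\|u\|^2)$.

For $i\ge1$ put $k_i=u-S_iw_i$ and
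$$\Delta_i=\|w_i\|^2-\|S_iw_i\|^2=2\langle v_i,w_i\rangle-\|v_i\|^2\ge0.$$
Expanding the square in (1.3) gives
$$\|u\|^2-\|U_iu\|^2=\lambda_i\big(\|u\|^2-\|U_{i-1}u\|^2+\Delta_i+(1-\lambda_i)\|k_i\|^2\big).$$
Therefore
$$\|u\|^2-\|Tx\|^2=\sum_{i=1}^Nc_i\big(\Delta_i+(1-\lambda_i)\|k_i\|^2\big).$$
Now $v_1=k_1$, $v_i=k_i-\lambda_{i-1}k_{i-1}$ for $i\ge2$, and $q_i=\frac12\Delta_i+\frac32\|v_i\|^2$. Thus $\sum_{i\ge1}q_i\le M(\|u\|^2-\|Tx\|^2)$, which completes the proof. □

The four entries of our table come from the four estimates below.

**Proposition 2.1.** For all $x,y\in H$,
$$\langle x-Tx,y\rangle\le M\cdot\begin{cases}q+E(y)+\|x\|\sqrt{E(y)}&\text{for arbitrary data,}\\ q+E(y)&\text{for potential data,}\\ \|x\|\sqrt{E(y)}&\text{for affine data,}\\ \sqrt{q\,E(y)}&\text{for potential and affine data.}\end{cases}$$

*Proof.* The coefficients $c_j$ are positive and bounded, so it suffices to estimate each $\langle v_j,y\rangle$. Let $v\in B_jw$. Monotonicity gives
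$$\langle v_j,w\rangle\le\langle v_j,w_j\rangle+\langle v,w\rangle+\|v\|\|w_j\|.\tag{2.4}$$
Add $\langle v_j,y-w\rangle\le\|v_j\|^2+\|y-w\|^2$, and let $(w,v)$ run through a minimizing sequence in (2.1). We obtain
$$\langle v_j,y\rangle\le q_j+E_j(y)+\|w_j\|\sqrt{E_j(y)}.\tag{2.5}$$
This proves the first estimate.

For potential data, $B_j=\partial\phi_j$ for a convex function $\phi_j$ with $\phi_j\ge\phi_j(0)=0$. Then
$$\langle v_j,w-w_j\rangle\le\phi_j(w)-\phi_j(w_j)\le\phi_j(w)\le\langle v,w\rangle.$$
So the last terms of (2.4) and (2.5) can be omitted, which proves the second estimate.

For affine data, the graph of $B_j$ is a linear subspace. We may therefore replace $(w_j,v_j)$ in (2.5) by $(sw_j,sv_j)$ for any $s>0$. Dividing by $s$ and minimizing over $s$ yields
$$\langle v_j,y\rangle\le2\sqrt{q_jE_j(y)}+\|w_j\|\sqrt{E_j(y)}.$$
Since $q\le M\|x\|^2$ by (2.3), the third estimate follows. If the data are also potential, the last term is again absent, and we get the fourth. □

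The following is a form of Chung's lemma [13].

**Lemma 2.3.** Let $0<\alpha_n\to0$ and $\sigma_0=\limsup_n|1/\alpha_{n+1}-1/\alpha_n|<\infty$. Let $\nu>0$ and $c>\nu\sigma_0$. If $a_n\ge0$ and $a_{n+1}\le(1-c\alpha_n)a_n+M\alpha_n^{1+\nu}$ for large $n$, then $a_n=O(\alpha_n^\nu)$.

*Proof.* We have $(\alpha_n/\alpha_{n+1})^\nu\le1+(\nu\sigma_0+o(1))\alpha_n$. Fix $c'\in(0,c-\nu\sigma_0)$ and put $b_n=a_n/\alpha_n^\nu$. For large $n$,
$$b_{n+1}\le(1-c'\alpha_n)b_n+2M\alpha_n\le\max\{b_n,2M/c'\}.\qquad\square$$

Given a run, put $T^{(n)}=W_nJ_{r_n}$, and let $q^{(n)}$ be the quantity $q$ for $T^{(n)}$ at the point $x_n$. Scheme (1.4) reads
$$x_{n+1}=x_n-(1-\beta_n)d_n-\alpha_nh_n,\qquad d_n=x_n-T^{(n)}x_n,\quad h_n=\mu FT^{(n)}x_n-\gamma f(x_n).\tag{2.6}$$
Since $F$ and $f$ are Lipschitzian and $\|T^{(n)}x_n\|\le\|x_n\|$,
$$\|h_n+g\|\le M\|x_n\|,\qquad\|h_n-Gx_n\|\le M\|d_n\|.\tag{2.7}$$

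**Lemma 2.4.** For each run there are $c,M>0$ and $K\ge1$ such that, for large $n$,
$$\|x_{n+1}\|^2+cq^{(n)}\le(1-\tfrac74\sigma\alpha_n)\|x_n\|^2+2\alpha_n\langle g,x_n\rangle+M\alpha_n^2,\tag{2.8}$$
$$\|x_{n+1}\|^2+\tfrac c2q^{(n)}\le(1-\tfrac32\sigma\alpha_n)\|x_n\|^2+2\alpha_n\Psi(K\alpha_n)+M\alpha_n^2.\tag{2.9}$$
Consequently, if $\Psi(t)=O(t^\nu)$ as $t\to0$ for some $\nu\in(0,1]$, then every run has order $\nu/2$.

*Proof.* Put $\bar x_n=\beta_nx_n+(1-\beta_n)T^{(n)}x_n$. By convexity and (2.3), there is $c>0$ with
$$\|\bar x_n\|^2\le\|x_n\|^2-2cq^{(n)}.$$
By (2.3), (2.7) and the strong monotonicity of $G$,
$$\langle h_n,\bar x_n\rangle\ge\sigma\|x_n\|^2-\langle g,x_n\rangle-M\sqrt{q^{(n)}}\,(1+\|x_n\|).$$
Expanding $\|\bar x_n-\alpha_nh_n\|^2$ and using Young's inequality, we get
$$\|x_{n+1}\|^2+cq^{(n)}\le(1-2\sigma\alpha_n)\|x_n\|^2+2\alpha_n\langle g,x_n\rangle+M\alpha_n^2(1+\|x_n\|^2).$$
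This implies (2.8), because $\alpha_n\to0$. Next, (2.2) and (2.3) give
$$\langle g,x_n\rangle\le\Psi(K\alpha_n)+\frac{Mq^{(n)}}{K\alpha_n}+\frac\sigma8\|x_n\|^2.$$
For large $K$ this yields (2.9). The last assertion follows from (2.9), (C1) and Lemma 2.3. □

## 3 Comparison of orders and its sharpness

In this section we first derive a bound for $\Psi$ from a single run. We then characterize polynomial convergence and show that the exponents cannot be improved.

**Theorem 3.1.** Let the data satisfy the assumptions of Section 1. Suppose that some run satisfying (C1) and (C2) has order $p\in(0,1]$. Then every run satisfying (C1) and (C2) has:

(i) order $p/(4-2p)$;

(ii) order $p/2$, if the data are potential;

(iii) order $p/2$, if the data are affine;

(iv) order $p$, if the data are potential and affine and $p<1/2$.

*Proof.* Let $\{x_n\}$ be the run of order $p$. By Lemma 2.4, it suffices to prove that $\Psi(t)=O(t^\nu)$, where $\nu$ equals $p/(2-p)$, $p$, $p$ and $2p$ in the four cases.

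First we average the run over a window on which the step size is nearly constant. For small $s>0$, let $m$ be the first index with $\alpha_m\le s$. By (C1), $m\to\infty$ and $\alpha_m/s\to1$ as $s\to0$. Put
$$L=\lceil1/(8\sigma s)\rceil,\qquad\mathcal I=\{m,\dots,m+L-1\}.$$
For small $s$ and $m\le n\le m+L$, condition (C1) gives $|1/\alpha_n-1/\alpha_m|\le2\sigma L\le1/(4s)+2\sigma$. Hence, for these $n$,
$$s/2\le\alpha_n\le2s,\qquad\|x_n\|\le Ms^p.$$
Moreover $L\le M/s$ and $c\le\sum_{\mathcal I}\alpha_n\le M$. All constants here are independent of $s$.

Summing (2.6) over $\mathcal I$, we find
$$\Big(\sum_{\mathcal I}\alpha_n\Big)g=\sum_{\mathcal I}\alpha_n(h_n+g)+x_{m+L}-x_m+\sum_{\mathcal I}(1-\beta_n)d_n.$$
By (2.7), it follows that
$$\langle g,y\rangle\le Ms^p\|y\|+M\sum_{\mathcal I}\max\{\langle d_n,y\rangle,0\},\quad\forall y\in H.\tag{3.1}$$
Put $Q(s)=\sum_{\mathcal I}q^{(n)}$. Summing (2.8) and (2.9) over $\mathcal I$ gives, respectively,
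$$Q(s)\le Ms^p,\qquad Q(s)\le M\big(s^{2p}+s+\Psi(2Ks)\big).\tag{3.2}$$

Next we insert Proposition 2.1 into (3.1). We shall repeatedly use the inequalities
$$Ms^p\|y\|\le\frac\sigma8\|y\|^2+M's^{2p},\qquad \xi\sqrt{E(y)}\le\frac{E(y)}{2t}+\frac{t\xi^2}2.$$

(i) For arbitrary data, there is a constant $M_0$ such that, for all small $s$ and all $y$,
$$\langle g,y\rangle\le M_0\Big(s^p\|y\|+s^p+\frac{E(y)}s+s^{p-1}\sqrt{E(y)}\Big).\tag{3.3}$$
If $s\ge2M_0t$, this gives $\Psi(t)\le M(s^p+ts^{2p-2})$. For small $t$ we may choose $s=2M_0t^{1/(2-p)}$. Then $\Psi(t)=O(t^{p/(2-p)})$.

(ii) For potential data, (3.3) holds without its last term. The choice $s=M_0t$ gives $\Psi(t)=O(t^p)$.

(iii) For affine data we get
$$\langle g,y\rangle\le M\big(s^p\|y\|+s^{p-1}\sqrt{E(y)}\big).$$
Hence $\Psi(t)\le M(s^{2p}+ts^{2p-2})$. The choice $s=\sqrt t$ gives $\Psi(t)=O(t^p)$.

(iv) For potential and affine data, the Cauchy–Schwarz inequality gives
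$$\langle g,y\rangle\le M\big(s^p\|y\|+\sqrt{Q(s)E(y)/s}\big).$$
Hence $\Psi(t)\le M(s^{2p}+tQ(s)/s)$. Take $s=\Gamma t$ with $\Gamma\ge1$, and use the second estimate in (3.2) together with $2p<1$. We obtain
$$\Psi(t)\le M_1\big((\Gamma t)^{2p}+\Gamma^{-1}\Psi(2K\Gamma t)\big),\qquad0<t\le t_0,$$
where $t_0$ depends on $\Gamma$ but $M_1$ does not. Fix $\Gamma$ so large that $M_1(2K)^{2p}\Gamma^{2p-1}\le1/2$. Then $\Phi(t)=t^{-2p}\Psi(t)$ satisfies
$$\Phi(t)\le M_1\Gamma^{2p}+\tfrac12\Phi(2K\Gamma t),\qquad0<t\le t_0.$$
The function $\Phi$ is bounded on $[t_0,\infty)$. Iterating the last inequality until the argument exceeds $t_0$ shows that $\Phi$ is bounded on $(0,\infty)$. Thus $\Psi(t)=O(t^{2p})$, and the proof is complete. □

**Remark 3.1.**

(i) Since $\|u_n-x^*\|\le\|x_n-x^*\|$, the same bounds hold for $\{u_n\}$.

(ii) The threshold in Theorem 3.1(iv) parallels Kato's theorem [14] that the domains of the powers of a maximal sectorial operator with exponent below $1/2$ depend only on its real part. That theorem is not used here.

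(iii) For potential and affine data with $p\ge1/2$, every run has every order below $1/2$, and has order $1/2$ if $p=1$. We do not decide whether the endpoint order $1/2$ is inherited when $1/2\le p<1$.

Now let
$$R(y)=\|y-J_\delta y\|+\sum_{i=1}^N\|y-S_iy\|$$
be the usual residual of the problem.

**Theorem 3.2.** Let the data satisfy the assumptions of Section 1. For runs satisfying (C1) and (C2), the following are equivalent:

(a) some run has a positive order;

(b) every run has a positive order;

(c) there is $\theta\in(0,1]$ such that, for every bounded set $D\subset H$ and some constant $M_D$,
$$\langle Gx^*,x^*-y\rangle\le M_DR(y)^\theta,\quad\forall y\in D.\tag{3.4}$$

More precisely, a run of order $p\in(0,1]$ gives (3.4) with $\theta=p/2$, and (3.4) gives order $\theta/(4-2\theta)$ for every run.

*Proof.* First we show that, with $x^*=0$,
$$cR(y)^2\le E(y)\le M\|y\|R(y).\tag{3.5}$$
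Take $T=WJ_\delta$ with all weights equal to $1/2$. From (1.3) we have $\|y-U_iy\|\le\|y-S_iy\|+\|y-U_{i-1}y\|$, and hence $\|y-Ty\|\le R(y)$. The upper bound now follows from (2.3), since $\|y\|^2-\|Ty\|^2\le2\|y\|\|y-Ty\|$.

For the lower bound, let $v\in B_jw$. If $j\ne0$, then $B_j$ is Lipschitzian, so $\|B_jy\|\le\|v\|+M\|y-w\|$. If $j=0$, then $P=(I+\delta B_0)^{-1}$ is nonexpansive on $H$ and $P(w+\delta v)=w$, so $\|y-Py\|\le2\|y-w\|+\delta\|v\|$. Finally, $J_\delta y=P(y-\delta B_{-1}y)$, which gives $\|y-J_\delta y\|\le\|y-Py\|+\delta\|B_{-1}y\|$. Taking infima proves (3.5).

Suppose that a run has order $p\in(0,1]$, and let $y$ range over a bounded set. If $E(y)$ is small and positive, take $s=\sqrt{E(y)}$ in (3.3). If $E(y)=0$, let $s\to0$. In both cases $\langle g,y\rangle\le ME(y)^{p/2}$. For the remaining $y$ this inequality follows from the boundedness of $\langle g,y\rangle$. By (3.5), we obtain (3.4) with $\theta=p/2$.

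Conversely, assume (3.4). The supremum in (2.2) may be restricted to $\|y\|\le8\|g\|/\sigma$. By (3.5),
$$\Psi(t)\le\sup_{\xi\ge0}\,(M\xi^{\theta/2}-\xi/t)=O(t^{\theta/(2-\theta)}).$$
Lemma 2.4 gives order $\theta/(4-2\theta)$ for every run. Since (b) trivially implies (a), the proof is complete. □

**Theorem 3.3.** Let $p\in(0,1]$, and let $\lambda\ne\lambda'$ be any two numbers in $(0,1)$. For each row of the following table there are data of the stated kind on $H=\ell^2$, with $C=H$, $\Theta=0$, $\varphi=0$, $A=0$, $F=I$ and $f$ constant, and two runs with these properties. The runs have constant weights and differ only in the first weight, which is $\lambda$ in one and $\lambda'$ in the other. Their orders are as stated.

| Data | $N$ | The run with $\lambda$ has order | The run with $\lambda'$ has no order above |
|---|---|---|---|
| affine | 2 | $p$ | $p/2$ |
| arbitrary | 2 | $p$ | $p/(4-2p)$ |
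| potential | 3 | $p$ | $p/2$ |
| potential and affine | 3 | $1$ | $1/2$ |

*Proof.* Write $H$ as the orthogonal sum of planes $H_k=\mathbf R^2=\mathbf C$, $k\ge k_0$, where $k_0$ is large. Let $e_1=(1,0)$ in each plane. Every $S_i$ will act separately on the planes, and we shall have $\Omega=\{0\}$. Take $\mu=\gamma=\delta=1$ and $f\equiv g=(\omega_ke_1)_k$, with positive square summable $\omega_k$ to be chosen. Both runs use
$$x_1=0,\qquad\alpha_n=(n+4)^{-1/2},\qquad\beta_n=\tfrac12,\qquad r_n=1,\qquad\lambda_{n,i}=\tfrac12\quad(i\ge2).$$

**Reduction to a stationary equation.** For either run put $V=S_NU_{N-1}$, so that $W=(I+V)/2$. For $t>0$, let $z(t)$ be the unique solution of
$$z-Vz=t(g-z).\tag{3.6}$$
Since $I-V$ is monotone and $V0=0$, we have $\|g-z(t)\|\le\|g\|$. Monotonicity also gives
$$t\|z(t)-z(t')\|^2\le(t-t')\langle g-z(t'),z(t)-z(t')\rangle,$$
and so $\|z(t)-z(t')\|\le\|g\|\,|t-t'|/t$.

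The $n$th step of the run is the mapping $x\mapsto\alpha_ng+\frac12x+(\frac12-\alpha_n)Wx$. It is a $(1-\alpha_n)$-contraction with fixed point $z(t_n)$, where $t_n=4\alpha_n/(1-2\alpha_n)$. For $t\in[t_{n+1},t_n]$ we have $\|z(t)-z(t_n)\|=O(\alpha_n^2)$. Therefore
$$\|x_{n+1}-z(t_{n+1})\|\le(1-\alpha_n)\|x_n-z(t_n)\|+M\alpha_n^2.$$
By Lemma 2.3, $\|x_n-z(t_n)\|=O(\alpha_n)$. Thus the run has order $\nu\in(0,1]$ if and only if $\|z(t)\|=O(t^\nu)$ as $t\to0$.

Equation (3.6) splits over the planes. From now on we work in $H_k$ and omit the index $k$. All constants are independent of $k$.

**Affine data.** Let $S_1$ be multiplication by $e^{i\theta}$, where $\theta\ne0$ is small. Then $\mathrm{Fix}(S_1)=\{0\}$. For the weights $\lambda$ and $\lambda'$, the mapping $U_1$ is multiplication by
$$\zeta=1-\lambda+\lambda e^{i\theta}\qquad\text{and}\qquad\zeta'=1-\lambda'+\lambda'e^{i\theta},$$
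respectively. Put $\psi(\theta)=\arg\zeta-\arg\zeta'$. This function is smooth near $0$, and
$$\psi(\theta)=(\lambda-\lambda')\theta+O(\theta^2),\qquad0\le1-|\zeta'|\le\theta^2.\tag{3.7}$$
Choose $\theta=2^{-k}$ and $\omega=\theta^p/k$, and let $S_2$ be multiplication by $e^{-i\arg\zeta'}$. The solution of (3.6) is $z=t\omega/(1+t-V)$.

For the weight $\lambda$ we have $V=|\zeta|e^{i\psi(\theta)}$. Hence $|1+t-V|\ge\max\{t,c\theta\}\ge t^{1-p}(c\theta)^p$, and $|z|\le Mt^p/k$. Summing the squares over $k$ gives order $p$.

For the weight $\lambda'$ we have $V=|\zeta'|$. At $t=\theta^2$, (3.7) gives $|z|\ge\omega/2=t^{p/2}/(2k)$. Letting $k\to\infty$ excludes every order above $p/2$.

**A common device for the remaining rows.** Put
$$\ell=2^{-k},\qquad\varepsilon=\ell^{2/p-2}/k,\qquad\omega=k^{-2},\qquad v=(1,\ell).$$
Note that $\varepsilon\to0$ as $k\to\infty$. Let
$$\Pi(z_1,z_2)=(\min\{z_1,2\omega\ell^2\},z_2)$$
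be the projection onto a half-plane. We need two facts about mappings of the form $V=\Pi L$, where $L$ is linear and nonexpansive.

(F1) *If $Le_1=me_1$ with $0\le m\le1-\varepsilon/4$ in every plane, then the run has order $p$.*

Indeed, $V$ preserves the half-line $[0,\infty)e_1$. So the solution of (3.6) is $\xi e_1$ with $\xi\ge0$, and
$$\max\{(1-m)\xi,\ \xi-2\omega\ell^2\}=t(\omega-\xi)\le t\omega.$$
Since $\min\{t/\varepsilon,\ell^2\}\le(t/\varepsilon)^p\ell^{2-2p}=k^pt^p$, we obtain, for $t\le1$,
$$\xi\le\omega\big(t+4\min\{t/\varepsilon,\ell^2\}\big)\le5t^p/k.$$
Summing the squares proves (F1). If $p=1$, the same conclusion holds for $V=L$, because then $\xi\le4t\omega/\varepsilon=4t/k$.

(F2) *If $z-Lz=t(\omega e_1-z)$ and $z_1\le2\omega\ell^2$, then $z$ solves (3.6).*

Indeed, $z_1\le\omega$, so $(Lz)_1=z_1-t(\omega-z_1)\le2\omega\ell^2$. Hence $\Pi Lz=Lz$.

**Arbitrary data.** Put $D=(I+\varepsilon vv^{\mathsf T})^{-1}$, so that $D^{-1}e_1=1+\varepsilon+i\varepsilon\ell$. By (3.7) and the inverse function theorem, there is $\theta$ with
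$$\psi(\theta)=\arg(1+\varepsilon+i\varepsilon\ell),\qquad0<|\theta|\le M\varepsilon\ell.$$
With this $\theta$, define the nonexpansive mappings
$$S_1z=e^{i\theta}z,\qquad S_2z=\Pi D(e^{-i\arg\zeta'}z).$$
Again $\Omega=\{0\}$.

For the weight $\lambda$ we have $V=\Pi L$ with $Lz=|\zeta|D(e^{i\psi(\theta)}z)$. By the choice of $\theta$, $Le_1=me_1$, where
$$m=\frac{|\zeta|}{|1+\varepsilon+i\varepsilon\ell|}\le\frac1{1+\varepsilon}\le1-\frac\varepsilon4.$$
By (F1), this run has order $p$.

For the weight $\lambda'$ we have $V=\Pi L$ with $L=|\zeta'|D$. Take $t=\varepsilon^2\ell^2$. The orthogonal vectors $v$ and $v^\perp=(\ell,-1)$ are eigenvectors of $D$, and $e_1=(v+\ell v^\perp)/(1+\ell^2)$. The linear equation in (F2) therefore has the solution
$$z=\frac\omega{1+\ell^2}\,(\chi_1v+\chi_2\ell v^\perp),$$
where
$$\chi_1=\frac t{t+1-|\zeta'|/(1+\varepsilon\|v\|^2)}\le\frac{t(1+\varepsilon)}\varepsilon\le\ell^2,\qquad\chi_2=\frac t{t+1-|\zeta'|}\in[c,1].$$
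The lower bound for $\chi_2$ holds because $1-|\zeta'|\le\theta^2\le Mt$. Thus $z_1\le2\omega\ell^2$, and (F2) applies. Moreover,
$$\|z\|\ge c\,\omega\ell=c\,\ell/k^2,\qquad t=\ell^{(4-2p)/p}/k^2.$$
Letting $k\to\infty$ excludes every order above $p/(4-2p)$.

**Potential data.** Put $m_0=(1-\lambda\varepsilon)/(1+\varepsilon)$ and $w=(1,-\lambda\ell/m_0)$. Define
$$S_1=I-\varepsilon vv^{\mathsf T},\qquad S_2=(I+\varepsilon ww^{\mathsf T})^{-1},\qquad S_3=\Pi.$$
On $H$, the first two mappings are self-adjoint with spectrum in $[0,1]$, and the third is a metric projection. So the data are potential. Since $v$ and $w$ are linearly independent, $\Omega=\{0\}$. We have $V=\Pi L$ with $L=(I+S_2U_1)/2$.

For the weight $\lambda$,
$$U_1e_1=(1-\lambda\varepsilon,-\lambda\varepsilon\ell)=m_0(I+\varepsilon ww^{\mathsf T})e_1.$$
Hence $Le_1=me_1$ with $m=(1+m_0)/2\le1-\varepsilon/4$. By (F1), this run has order $p$.

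For the weight $\lambda'$, put $\varepsilon'=\varepsilon/(1+\varepsilon\|w\|^2)$ and $\Lambda=\mathrm{diag}(1,\ell)$. Then
$$2(I-L)=\lambda'\varepsilon vv^{\mathsf T}+\varepsilon'ww^{\mathsf T}-\lambda'\varepsilon\varepsilon'\langle w,v\rangle wv^{\mathsf T}=\varepsilon\Lambda X_k\Lambda,$$
where, as $k\to\infty$,
$$X_k\to\begin{pmatrix}1+\lambda'&\lambda'-\lambda\\ \lambda'-\lambda&\lambda'+\lambda^2\end{pmatrix}.$$
Take $t=\varepsilon\ell^2/2$ and write $z=\omega(\ell^2\xi_1,\ell\xi_2)$. The linear equation in (F2) becomes $(X_k+\mathrm{diag}(\ell^2,1))\xi=e_1$. Its solution satisfies
$$(\xi_1,\xi_2)\to\frac{(1+\lambda'+\lambda^2,\ \lambda-\lambda')}{1+\lambda'+\lambda'(1+\lambda)^2}.$$
The first limit is less than $2$, so (F2) applies for large $k$. The second is nonzero, so
$$\|z\|\ge c\,\ell/k^2,\qquad t=\ell^{2/p}/(2k).$$
This excludes every order above $p/2$.

**Potential and affine data.** In the preceding construction take $p=1$ and replace $S_3$ by $I$. The data are now linear and potential, and $V=L$. The run with $\lambda$ has order $1$ by the last assertion in the proof of (F1). The computation for $\lambda'$ is unchanged and excludes every order above $1/2$. This completes the proof. □

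**Remark 3.2.**

(i) By (1.2), $\langle Gx^*,x^*-y\rangle\le\|Gx^*\|\,d(y,\Omega)$. Hence a Hölder error bound $d(y,\Omega)\le MR(y)^\theta$ on bounded sets implies (3.4). The resulting order $\theta/(4-2\theta)$ is the exponent obtained in [6, Theorem 5.2] for a related scheme under such a bound.

(ii) Condition (3.4) is strictly weaker than an error bound. In every example of Theorem 3.3, the vectors $-e_1\in H_k$ have distance $1$ from $\Omega$, while their residuals tend to $0$. So no error bound holds, although (3.4) does.

(iii) The potential examples do not depend on $\lambda'$. In them, the single value $\lambda$ of the first weight gives order $p$, and no other value gives an order above $p/2$.

(iv) All the examples are infinite-dimensional. We make no claim about the best exponents in a fixed finite dimension.
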